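# Dykstra's Algorithm for Finitely Many Sets without a Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dykstra's cyclic algorithm for $N\geq2$ nonempty closed convex sets in a real Hilbert space. If the projections admit no cycle, then the iterates tend to infinity in norm. Together with convergence to the nearest cycle in the opposite case, this proves a conjecture of Bauschke and Borwein from 1994. The steps of the algorithm always converge in mean square to the gap vectors, and in finite dimensions they converge in norm. An example shows that, for each $N\geq3$, they can be unbounded in every infinite-dimensional Hilbert space.

## 1. INTRODUCTION

Dykstra's algorithm [8] visits closed convex sets $C_1,\dots,C_N$ in turn and corrects each projection by the residual of the previous visit. Boyle and Dykstra [6] proved that it finds the nearest point of the intersection when the intersection is nonempty. Han [10] and Gaffke and Mathar [9] explained the method by duality, and Pinto [13] has made the convergence quantitative.

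For two sets that need not meet, Bauschke and Borwein [3, Theorem 3.8], extending work of Iusem and De Pierro [11], obtained three conclusions. The steps converge to the gap vector, up to sign. If the distance between the sets is attained, then the iterates converge in norm to the nearest pair of points attaining it. Otherwise they tend to infinity. At the end of [3] it is conjectured that the last two conclusions hold for $N$ sets, with cycles of projections in place of pairs.

Much has since been learned about cycles. Bauschke, Borwein, and Lewis [4] proved the corresponding dichotomy, with weak convergence, for uncorrected cyclic projections. Baillon, Combettes, and Cominetti [2] showed that cycles of three or more sets have no general variational characterization. Alwadani, Bauschke, Revalski, and Wang [1] constructed gap vectors that exist even when cycles do not; see also Simons [14]. Further results on inconsistent problems are surveyed in [7]. We know of no published proof of the conjecture for $N\geq3$.

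Our subject is the case without a cycle. In [3], divergence is deduced from the convergence of the steps, which rests on the monotonicity of their lengths. For $N\geq3$ this route is closed, because the steps can be unbounded. We prove instead that a single iterate controls the mean square distance from the starting point of all earlier iterates belonging to the same set.

Section 2 collects the geometry of cycles. Section 3 contains the estimate just described and the proof of the conjecture. The case with a cycle is an adaptation of the argument of [6] and is included to make the statement complete. In Section 4 we prove that the steps converge in finite dimensions, and in Section 5 we construct the example.

Throughout, $X$ is a real Hilbert space, $N\geq2$, and $C_1,\dots,C_N$ are nonempty closed convex subsets with projections $P_1,\dots,P_N$. Indices of sets and projections are read modulo $N$. We often use *Kolmogorov's criterion*: $c=P_iy$ if and only if $c\in C_i$ and $\langle y-c,C_i-c\rangle\leq0$. The *Dykstra sequences* with starting point $x$ are given by $x_0:=x$, $q_n:=0$ for $n\leq0$, and

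$$x_n:=P_n(x_{n-1}+q_{n-N}),\qquad q_n:=x_{n-1}+q_{n-N}-x_n\qquad(n\geq1).\tag{DA}$$

The vectors $x_{n-1}-x_n$ are the *steps*.

## 2. GEOMETRICAL PRELIMINARIES

We give $X^N$ its usual inner product and put $\mathbf C:=C_1\times\dots\times C_N$. For $u,w\in X^N$, let

$$Su:=\sum_iu_i,\qquad Du:=(u_N-u_1,\,u_1-u_2,\dots,u_{N-1}-u_N),\qquad L(u,w):=\sum_{i<j}\langle u_i,w_j\rangle .$$

A *cycle* is a tuple $f$ with $f_i=P_if_{i-1}$ for all $i$, where $f_0:=f_N$. The $i$th entries of all cycles form the set $F_i=\operatorname{Fix}(P_i\cdots P_1P_N\cdots P_{i+1})$.

**LEMMA 2.1.** (i) $L(u,w)+L(w,u)=\langle Su,Sw\rangle-\langle u,w\rangle$, *and* $|L(u,w)|\leq(N-1)\|u\|\|w\|$.

(ii) *If $a\in X^N$, $a_0\in X$, and $d_i:=a_{i-1}-a_i$, then*

$$\langle u,a\rangle=\langle Su,a_N\rangle+L(u,d),\qquad 2\langle d,a\rangle=\|a_0\|^2-\|a_N\|^2-\|d\|^2 .$$

*Proof.* For (i), expand $\langle Su,Sw\rangle$, and apply the Cauchy–Schwarz inequality for each value of $j-i$. For (ii), use $a_i=a_N+\sum_{j>i}d_j$ and $2\langle d_i,a_i\rangle=\|a_{i-1}\|^2-\|a_i\|^2-\|d_i\|^2$. ∎

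We need one result from [1]. Our $v$ is the vector $\mathbf y$ of that paper.

**FACT 2.2** ([1, Proposition 3.1 and (40), (41)]). *There is $v\in\overline{D(\mathbf C)}$ such that $\langle v,c\rangle\leq-\frac12\|v\|^2$ for all $c\in\mathbf C$.*

We call $v_1,\dots,v_N$ the *gap vectors*. Note that $Sv=0$, and hence $L(v,v)=-\frac12\|v\|^2$. The next lemma is essentially contained in [1, 4].

**LEMMA 2.3.** (i) *The tuple $v$ is unique.*

(ii) *A tuple $f$ is a cycle if and only if $f\in\mathbf C$ and $Df=v$.*

(iii) *If there is a cycle, then the $F_i$ are closed and convex, and $(P_{F_1}x,\dots,P_{F_N}x)$ is a cycle.*

*Proof.* (i) Let $v'$ have the same properties. Since $\langle v,c\rangle=L(v,Dc)$, we get $L(v,v')\leq-\frac12\|v\|^2$, and likewise $L(v',v)\leq-\frac12\|v'\|^2$. Adding gives $\|v-v'\|^2\leq0$.

(ii) By Kolmogorov's criterion, $f\in\mathbf C$ is a cycle if and only if $\langle Df,c\rangle\leq\langle Df,f\rangle=-\frac12\|Df\|^2$ for all $c\in\mathbf C$. Now apply (i).

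(iii) Put $w_i:=\sum_{j>i}v_j$. By (ii), $F_N=\bigcap_i(C_i-w_i)$ and $F_i=F_N+w_i$. For two cycles $f,f'$, Kolmogorov's criterion at $f_j$ and at $f_j'$ gives $\langle v_j,f_j-f_j'\rangle=0$. Thus every $v_j$ is orthogonal to $F_N-F_N$, and so $P_{F_i}x=P_{F_N}x+w_i$. ∎

## 3. THE MAIN RESULT

Let $\rho:=\big(\sum_id(x,C_i)^2\big)^{1/2}$. A translation changes neither $\rho$ nor $v$, so in all proofs and lemmas we assume $x=0$. We also set $x_n:=0$ for $n<0$.

We group the iterates into sweeps. Fix an *offset* $p\in\{0,\dots,N-1\}$ and define, for $t\geq0$,

$$a^t:=(x_{(t-1)N-p+i})_{i=1}^N,\qquad Q^t:=(q_{(t-1)N-p+i})_{i=1}^N,\qquad z_t:=x_{tN-p}.$$

If $p\neq0$, we rotate the factors of $\mathbf C$ accordingly. Then $a^t\in\mathbf C$ for $t\geq2$, and also for $t=1$ if $p=0$. For $t\geq1$, the tuple $d^t:=Q^t-Q^{t-1}$ consists of the steps $a^t_{i-1}-a^t_i$, where $a^t_0:=z_{t-1}$. Summation and Kolmogorov's criterion give

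$$SQ^t=-z_t,\qquad\langle Q^t,c-a^t\rangle\leq0\qquad(c\in\mathbf C,\ t\geq0).\tag{1}$$

Since $Q^0=0$, all the numbers $\sigma_t:=\langle Q^{t-1},a^{t-1}-a^t\rangle$ are nonnegative. Part (i) below is a form of the identity of Boyle and Dykstra [6].

**LEMMA 3.1.** *For $t\geq1$:*

(i) $2\langle Q^t,a^t\rangle=-\|z_t\|^2-\sum_{s\leq t}(\|d^s\|^2+2\sigma_s)$;

(ii) $\|z_t\|^2=2L(Q^t,d^t)+\sum_{s\leq t}(\|d^s\|^2+2\sigma_s)$;

(iii) $\|Q^t\|\leq2\rho t$ *and* $\|z_t\|\leq\rho\sqrt t$.

*Proof.* We have $\langle Q^s,a^s\rangle-\langle Q^{s-1},a^{s-1}\rangle=\langle d^s,a^s\rangle-\sigma_s$. Summing and using Lemma 2.1(ii) gives (i). The same lemma gives $\langle Q^t,a^t\rangle=-\|z_t\|^2+L(Q^t,d^t)$, whence (ii). Finally, take for $c$ in (1) the projection of $0$ onto $\mathbf C$. Then (i) and the Cauchy–Schwarz inequality yield $\|z_t\|^2+\|Q^t\|^2/t\leq2\rho\|Q^t\|$, and (iii) follows. ∎

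The next estimate says that an iterate cannot be near the starting point unless most of its predecessors in the same set were near it too.

**THEOREM 3.2.** *For every $n\geq1$, with $k:=\lceil n/N\rceil$,*

$$\Big(\frac1k\sum_{j=0}^{k-1}\|x_{n-jN}-x\|^2\Big)^{1/2}\leq2(N+1)\|x_n-x\|+2\sqrt N\,\rho .$$

*Proof.* We may assume $k\geq2$. Choose $p:=kN-n$. Then $x_n=z_k$, and the left side is $R:=(\frac1k\sum_{t\leq k}\|z_t\|^2)^{1/2}$. We compare each sweep with the average sweep. Put

$$y:=Q^k/k,\qquad w:=z_k/k=-Sy,\qquad u^t:=d^t-y,\qquad r^t:=\sum_{s\leq t}u^s=Q^t-ty,$$

$$V_t:=\sum_{s\leq t}(\|u^s\|^2+2\sigma_s),\qquad\gamma_t:=\langle y,a^k-a^t\rangle .$$

By (1), $\gamma_t\geq0$ for $t\geq2$. The tuple $a^1$ is within $\rho$ of $\mathbf C$ and $\|y\|\leq2\rho$, so $\gamma_1\geq-2\rho^2$.

Bilinearity and Lemma 2.1 give

$$\begin{aligned}
L(Q^t,d^t)&=tL(y,d^t)+\sum_{s\leq t}L(u^s,y)+L(r^t,u^t),\\
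\|d^s\|^2+2L(u^s,y)&=\|u^s\|^2-2L(y,d^s)-2\langle Sd^s,w\rangle-\|w\|^2,\\
L(y,d^s)&=\langle y,a^s\rangle+\langle w,z_s\rangle .
\end{aligned}$$

Insert these in Lemma 3.1(ii) and use $\sum_{s\leq t}Sd^s=-z_t$. The result is

$$\|z_t\|^2=V_t+2\sum_{s\leq t}(\gamma_s-\gamma_t)+2L(r^t,u^t)+2\Big\langle w,(t+1)z_t-\sum_{s\leq t}z_s\Big\rangle-t\|w\|^2.\tag{2}$$

We use (2) twice. First take $t=k$. Since $r^k=0$ and $\gamma_k=0$,

$$V_k+2\sum_{s\leq k}\gamma_s=2\Big\langle z_k,\frac1k\sum_{s\leq k}z_s\Big\rangle-\Big(1+\frac1k\Big)\|z_k\|^2\leq2\|z_k\|R .$$

Let $U:=2\|z_k\|R+4\rho^2$. The lower bounds on the $\gamma_t$ now show that

$$V_k\leq U,\qquad V_t+2\sum_{s\leq t}(\gamma_s-\gamma_t)\leq U\qquad(1\leq t\leq k).$$

Next we average (2) over $t=1,\dots,k$. As $r^k=0$, we have $\|r^t\|\leq\frac12\sum_{s\leq k}\|u^s\|$. Therefore

$$\frac2k\sum_{t\leq k}L(r^t,u^t)\leq\frac{N-1}k\Big(\sum_{t\leq k}\|u^t\|\Big)^2\leq(N-1)V_k\leq(N-1)U .$$

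Moreover,

$$\Big\|\sum_{t\leq k}\Big((t+1)z_t-\sum_{s\leq t}z_s\Big)\Big\|=\Big\|\sum_{t\leq k}(2t-k)z_t\Big\|\leq k^2R .$$

Altogether, $R^2\leq NU+2\|z_k\|R=2(N+1)\|z_k\|R+4N\rho^2$. This implies the assertion. ∎

From now on the offset is $p=0$. Define

$$\delta^t:=d^t-v,\qquad\beta_t:=-\langle v,a^t\rangle-\tfrac12\|v\|^2=-L(v,\delta^t),$$

$$e_t:=\tfrac12\|\delta^t\|^2+\sigma_t+\beta_t,\qquad E_t:=\sum_{s\leq t}e_s .$$

Fact 2.2 gives $\beta_t\geq0$. By Lemma 2.1(i), $e_t=\frac12\|d^t\|^2+\sigma_t+L(d^t,v)$. Hence Lemma 3.1(i) becomes

$$E_t+\tfrac12\|z_t\|^2+\langle Q^t,a^t\rangle=L(Q^t,v).\tag{3}$$

We also record that

$$\|Q^t-tv\|^2\leq t\sum_{s\leq t}\|\delta^s\|^2\leq2tE_t.\tag{4}$$

**LEMMA 3.3.** $E_t/t\to0$, $\|z_t\|^2/t\to0$, *and* $Q^t/t\to v$.

*Proof.* For $c\in\mathbf C$ we have $\langle Q^t,a^t\rangle\geq\langle Q^t,c\rangle=-\langle z_t,c_N\rangle+L(Q^t,Dc)$. By (3) and Lemma 3.1(iii),

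$$E_t+\tfrac12\|z_t\|^2\leq\rho\sqrt t\,\|c_N\|+2(N-1)\rho t\,\|v-Dc\| .$$

Divide by $t$, let $t\to\infty$, and then let $Dc\to v$. The last limit follows from (4). ∎

**THEOREM 3.4.** *If there is no cycle, then $\|x_n\|\to+\infty$.*

*Proof.* Suppose $(x_n)$ has a bounded subsequence. We may assume that its indices all have the form $(k-1)N+i$ for one $i\in\{1,\dots,N\}$. Consider the means $m^k:=\frac1k\sum_{t\leq k}a^t\in\mathbf C$. By Theorem 3.2, their $i$th entries are bounded along the subsequence. By Lemma 3.3,

$$Dm^k=Q^k/k+(z_k/k,0,\dots,0)\to v .$$

So all entries of $m^k$ are bounded along the subsequence. Any weak cluster point $f$ satisfies $f\in\mathbf C$ and $Df=v$. By Lemma 2.3(ii), it is a cycle. ∎

**PROPOSITION 3.5.** *If there is a cycle, then $a^t\to(P_{F_1}x,\dots,P_{F_N}x)$.*

*Proof.* Call this tuple $f$. It is a cycle, so $L(Q^t,v)=\langle Q^t,f\rangle+\langle z_t,f_N\rangle$. By (3) and (1),

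$$\theta_t:=\tfrac12\|f_N\|^2-E_t=\tfrac12\|z_t-f_N\|^2+\langle Q^t,a^t-f\rangle\geq\tfrac12\|z_t-f_N\|^2 .$$

Thus $(\theta_t)$ is nonincreasing, $(z_t)$ is bounded, and $\sum e_t<\infty$. In particular, $d^t\to v$.

Choose a subsequence along which $te_t\to0$ and $z_t\rightharpoonup z$. Along it, $a^t$ converges weakly to a cycle. Hence $z\in F_N$ and $\langle f_N,z-f_N\rangle\geq0$. By Lemma 2.1(ii),

$$\theta_t=-\tfrac12\|z_t-f_N\|^2-\langle f_N,z_t-f_N\rangle+L(Q^t,\delta^t),$$

and by (4),

$$L(Q^t,\delta^t)=-t\beta_t+L(Q^t-tv,\delta^t)\leq2(N-1)\sqrt{E_t\,te_t}.$$

So $\theta_t\to0$ along the subsequence, and then along the whole sequence. Therefore $z_t\to f_N$. Since $d^t\to v$, we get $a^t\to f$. ∎

The results of this section combine as follows.

**THEOREM 3.6.** *Let $C_1,\dots,C_N$ be nonempty closed convex subsets of a real Hilbert space, with gap vectors $v_1,\dots,v_N$. Let $(x_n)$, $(q_n)$ be given by* (DA), *with any starting point $x$. Then $x_n/\sqrt n\to0$ and, for $i=1,\dots,N$,*

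$$\frac1k\sum_{t=0}^{k-1}\|x_{tN+i-1}-x_{tN+i}-v_i\|^2\to0,\qquad\frac{q_{kN+i}}k\to v_i .$$

*Furthermore:*

(i) *If the sets $F_i$ are empty, then $\|x_n\|\to+\infty$.*

(ii) *If they are nonempty, then $x_{kN+i}\to P_{F_i}x$ in norm for each $i$.*

*Proof.* Only $x_n/\sqrt n\to0$ remains. It follows from Lemma 3.3, because $a_i^t=z_t+\sum_{j>i}d_j^t$ and $\|d^t\|\leq\|v\|+\sqrt{2E_t}$. ∎

*Remarks* 3.7.

- Statements (i) and (ii) are the conjecture of [3].
- For $N=2$ they are the two alternatives of [3, Theorem 3.8]. The estimate $x_n=o(n)$ of that theorem is improved to $o(\sqrt n)$.

## 4. THE STEPS IN FINITE DIMENSIONS

Theorem 3.6 gives convergence of the steps in mean square. To obtain ordinary convergence, we compare arbitrary pairs of sweeps. In this section $r^t:=Q^t-tv$.

**LEMMA 4.1.** *For $s\geq0$ and $t\geq1$,*

$$E_t-E_s\geq(t-s)\beta_t+L(r^s-r^t,\delta^t).$$

*Proof.* By Lemma 2.1(ii), $\langle Q^s,a^t\rangle=-\langle z_s,z_t\rangle+L(Q^s,d^t)$. Hence (3) and (1) give $E_t=\frac12\|z_t\|^2-L(Q^t,\delta^t)$ and

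$$E_s\leq\langle z_s,z_t\rangle-\tfrac12\|z_s\|^2-L(Q^s,\delta^t)\leq\tfrac12\|z_t\|^2-L(Q^s,\delta^t).$$

Subtract, and use $L(v,\delta^t)=-\beta_t$. ∎

We show that a large step at a late time produces many well separated points in a fixed ball. Counting directions in this way is familiar from the theory of steepest descent curves [12].

**THEOREM 4.2.** *If $X$ is finite-dimensional, then $x_{kN+i-1}-x_{kN+i}\to v_i$ for each $i$, whether or not there is a cycle.*

*Proof.* It suffices to show that $e_m\to0$. Suppose that $e_m\geq\lambda_0>0$ for infinitely many $m$. For such an $m$ and for $0<\lambda\leq\lambda_0$, let $t_\lambda$ be the least $t\in\{0,\dots,m-1\}$ with

$$E_m-E_t\geq\lambda(m-t).$$

It exists because $t=m-1$ qualifies. Put

$$h_\lambda:=m-t_\lambda,\qquad w_\lambda:=(r^m-r^{t_\lambda})/h_\lambda .$$

Since $\lambda h_\lambda\leq E_m=o(m)$, we have $t_\lambda\to\infty$ as $m\to\infty$ with $\lambda$ fixed. Write $t:=t_\lambda$. For large $m$, minimality gives $E_m-E_{t-1}<\lambda(h_\lambda+1)$. Consequently $e_t<\lambda$ and

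$$\lambda h_\lambda\leq E_m-E_t\leq2\lambda h_\lambda,\qquad\|\delta^t\|\leq\sqrt{2\lambda},\qquad\|w_\lambda\|\leq2\sqrt\lambda.\tag{5}$$

Lemma 4.1 with $s=0$ gives $\beta_t\leq E_t/t+(N-1)\sqrt{2\lambda}\,\|r^t\|/t$, which tends to $0$ by Lemma 3.3. So $\beta_t\leq\lambda/4$ for large $m$. Lemma 4.1 with $s=m$ then yields

$$L(w_\lambda,\delta^t)\leq\beta_t-\lambda\leq-\tfrac34\lambda.\tag{6}$$

Now let $0<\mu\leq\lambda/(24N)^2$, and let $m$ be large enough for (5) to hold for $\mu$ as well. Then $s:=t_\mu\leq t$, and

$$\lambda h_\lambda\leq E_m-E_t\leq E_m-E_s\leq2\mu h_\mu .$$

Since $r^s-r^t=h_\lambda w_\lambda-h_\mu w_\mu$ and $E_t-E_s\leq2\mu h_\mu$, Lemma 4.1 and (5) give

$$L(w_\mu,\delta^t)\geq-2\mu-\frac{2\mu}\lambda|L(w_\lambda,\delta^t)|\geq-6N\mu.\tag{7}$$

Put $\hat w_\lambda:=w_\lambda/\sqrt\lambda$. From (6) and (7) we get $L(\hat w_\mu-\hat w_\lambda,\delta^t)\geq\frac12\sqrt\lambda$. Hence $\|\hat w_\mu-\hat w_\lambda\|\geq1/(3N)$.

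Given $J$, apply this to the numbers $\lambda_0(24N)^{-2j}$, $j=1,\dots,J$, with one sufficiently large $m$. We obtain $J$ points in the ball of radius $2$ in $X^N$, at mutual distances at least $1/(3N)$. For large $J$ this contradicts the compactness of the ball. ∎

## 5. AN EXAMPLE WITH UNBOUNDED STEPS

We now show that Theorem 4.2 fails in infinite dimensions. We prescribe the iterates and take the first set to be their closed convex hull, in the spirit of convex interpolation [15]. The construction exploits long stalls, a phenomenon studied in [5]. Notation other than (DA) is local to this section.

Let $Y:=L^2(\mathbb R;\mathbb R^2)$, with elements $h=(h',h'')$, and let $X:=\mathbb R\times\mathbb R\times Y\times\mathbb R$. Define the closed subspaces

$$C_2:=\{(0,0,h,\zeta):h''=0\},\qquad C_3:=\{(0,0,h,\zeta):h'=h''\}.$$

Then $T:=P_3P_2$ sends $(\xi_1,\xi_2,h,\zeta)$ to $(0,0,Th,\zeta)$, where $Th:=(h'/2,h'/2)$. On $Y$, put

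$$B(h,g):=\langle h,g-Tg\rangle=\int\big(\tfrac12h'g'+h''g''-\tfrac12h''g'\big).$$

The bilinear form under the integral is positive definite but not symmetric. The lack of symmetry is what allows the steps to grow.

**LEMMA 5.1.** *There are compactly supported $u_1,u_2,\ldots\in Y$ with $\|u_j\|\to\infty$ such that*

(i) $B(u_j-u_l,u_j)>0$ *for* $l>j$;

(ii) $B(u_j-u_{j+1},u_{j+1})>\|u_{j+1}-u_j\|^2$.

*Proof.* Let $b$ be the form under the integral. Choose a basis $\omega_1,\omega_2$ of $\mathbb R^2$ that is orthonormal for the symmetric part of $b$, ordered so that $\kappa:=b(\omega_1,\omega_2)>0$. Let $\varphi\geq0$ be a Lipschitz function supported in $[0,1]$ with $\int\varphi^2=1$. Put

$$u(s):=\varphi(\cdot-s)\,(\omega_1\cos s+\omega_2\sin s).$$

The map $u:\mathbb R\to Y$ is Lipschitz, and its norm is bounded above and away from zero. Moreover,

$$B(u(s+\tau),u(s))=k(\tau):=\Phi(\tau)(\cos\tau-\kappa\sin\tau),\qquad\Phi(\tau):=\int\varphi\,\varphi(\cdot-\tau).$$

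Here $0\leq\Phi\leq1$, $\Phi(\tau)=0$ for $|\tau|\geq1$, and $\Phi(\tau)=1-\frac12\|\varphi-\varphi(\cdot-\tau)\|^2=1-O(\tau^2)$. Hence $k(\tau)<1$ for all $\tau>0$, while $k(-\tau)=1+\kappa\tau+O(\tau^2)$. Fix $\tau>0$ so small that

$$k(-\tau)-1>\sup_s\|u(s+\tau)-u(s)\|^2,$$

and let $u_j:=\gamma^ju(j\tau)$ with $\gamma>1$. Condition (i) reads $\gamma^ik(i\tau)<1$ for $i\geq1$, and only finitely many $k(i\tau)$ are nonzero. Condition (ii) reads

$$k(-\tau)/\gamma-1>\|u(j\tau+\tau)-u(j\tau)/\gamma\|^2 .$$

Both hold, for all indices, when $\gamma$ is close to $1$. ∎

**LEMMA 5.2.** *Let $\varepsilon,M>0$ and let $I$ be a compact interval. There are compactly supported $h_1,\dots,h_n\in Y$ vanishing on $I$, and numbers $\eta_1,\dots,\eta_n\geq0$, such that, with $h_0:=0$ and $r_t:=\sum_{s=1}^t(Th_{s-1}-h_s)$, the following hold for $1\leq s,t\leq n$:*

(i) $\langle r_t,h_s-h_t\rangle<\eta_s-\eta_t$ *unless* $(h_s,\eta_s)=(h_t,\eta_t)$;

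(ii) $\eta_t-\langle r_t,h_t\rangle<\varepsilon t$;

(iii) $\|h_n-Th_n\|\geq M$.

*Proof.* Scale the $u_j$ so that $3\|u_1\|^2<\varepsilon$. Since $B$ is coercive, there is $m\geq2$ with $\|u_m-Tu_m\|\geq M$. Translate $u_1,\dots,u_m$ by a common amount so that they vanish on $I$.

Divide $\{1,\dots,n\}$ into consecutive blocks of lengths $\ell_1,\dots,\ell_m$, to be chosen. On block $j$, let $(h_t,\eta_t):=(u_j,\chi_j)$, where $\chi_1:=0$ and

$$\chi_{j+1}-\chi_j:=\tfrac12\langle r_t+r_{t+1},u_{j+1}-u_j\rangle\qquad(t\text{ the last index of block }j).$$

Then (iii) holds. The function

$$G_l(t):=\langle r_t,u_l-h_t\rangle-\chi_l+\eta_t$$

vanishes on block $l$. For (i), we must make it negative elsewhere. Its increments $G_l(t+1)-G_l(t)$ are of two kinds.

- Within block $j$, the increment is $B(u_j-u_l,u_j)$. By Lemma 5.1, this is positive if $j<l$ and negative if $j=l+1$.
- From block $j$ to block $j+1$, the increment is $\langle Tu_j-u_{j+1},\,u_l-\frac12(u_j+u_{j+1})\rangle$. This equals $J_j/2$ if $l=j+1$ and $-J_j/2$ if $l=j$, where
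$$J_j:=\langle Tu_j-u_{j+1},u_{j+1}-u_j\rangle\geq B(u_j-u_{j+1},u_{j+1})-\|u_{j+1}-u_j\|^2>0 .$$

These finitely many values do not depend on the block lengths. Let $\Lambda$ be the largest of their moduli and $\Lambda_0$ the smallest nonzero one. Choose $\ell_m,\dots,\ell_1$, in this order, so that

$$\Lambda_0(\ell_j-1)>\Lambda(m+\ell_{j+1}+\dots+\ell_m).$$

As $t$ moves right from block $l$, the function $G_l$ becomes negative at once. It then falls across block $l+1$ by more than all the remaining increments can restore. As $t$ moves left from block $l$, it again becomes negative at once, and it falls within every block. Its fall across block $l-1$ outweighs the remaining changes of block. This proves (i).

Now increase $\ell_1$, keeping the other lengths fixed. We have $r_t=-\sum_{s\leq t}(h_s-Th_s)-Th_t$, and $G_l(\ell_1)$ does not depend on $\ell_1$. Hence $\chi_l=\ell_1B(u_1-u_l,u_1)+O(1)$, which is eventually positive for $l\geq2$. Finally, $G_1(t)\leq0$ gives

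$$\eta_t-\langle r_t,h_t\rangle\leq-\langle r_t,u_1\rangle=\sum_{s\leq t}B(u_1,h_s)+\langle u_1,Th_t\rangle .$$

The right side is at most $3t\|u_1\|^2$ for $t\leq\ell_1$, and at most $2\ell_1\|u_1\|^2+O(1)$ for $t>\ell_1$. So (ii) holds for large $\ell_1$. ∎

Given a finite or infinite sequence $a_1,a_2,\dots$ in $X$, put $a_0:=0$ and $p_k:=\sum_{s=1}^k(Ta_{s-1}-a_s)$. Call the sequence *admissible* if

$$\langle p_k,a_l-a_k\rangle\leq0\qquad\text{for all }k,l\geq1.\tag{8}$$

In (DA), the correction for a subspace is orthogonal to that subspace and so does not affect the projection. Induction and Kolmogorov's criterion therefore give two facts about (DA) for $(C_1,C_2,C_3)$ with $x=0$.

- For any $C_1$, the sequence $a_k:=x_{3k-2}$ is admissible, with $p_k=q_{3k-2}$ and $x_{3k}=Ta_k$.
- Conversely, suppose $C_1$ contains all terms of a given sequence and $\langle p_k,C_1-a_k\rangle\leq0$ for all its indices $k$. Then $x_{3k-2}=a_k$ for these $k$.

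Call an admissible sequence *good* if each term has three positive real coordinates and a compactly supported $Y$-component. We write $-\alpha_k,-\beta_k$ for the first two coordinates of $p_k$. The last coordinate of $p_k$ is the negative of that of $a_k$.

**LEMMA 5.3.** *For each $M>0$, every good sequence $a_1,\dots,a_K$ has a finite good extension whose last term $a$ satisfies $\|a-Ta\|\geq M$.*

*Proof.* Let $\varepsilon>0$ be such that the first two coordinates of $a_1,\dots,a_K$ are at least $2\varepsilon$. Let $I$ be a compact interval containing the supports of their $Y$-components. Fix $h_t,\eta_t,r_t$ $(1\leq t\leq n)$ from Lemma 5.2 for the data $\varepsilon^2/100$, $M$, $I$.

*Step 1: a long stall.* Put $c_0:=(\varepsilon,\varepsilon,0,Z)$, with $Z>0$ so large that $\langle p_k,c_0-a_k\rangle\leq0$ for $k\leq K$. Let $\Pi$ be the convex hull of $a_1,\dots,a_K,c_0$. Running (DA) for $(\Pi,C_2,C_3)$ continues the given sequence inside $\Pi$.

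The vector $Tc_0-c_0=(-\varepsilon,-\varepsilon,0,0)$ has negative inner product with $a_l-c_0$ for all $l\leq K$. Thus $(c_0,P_2c_0,Tc_0)$ is a cycle, and $p_k/k\to Tc_0-c_0$ by Theorem 3.6. Since $a_k$ maximizes $\langle p_k,\cdot\rangle$ on $\Pi$, there is $K_0>K$ such that $a_k=c_0$ for $k\geq K_0$.

We keep the terms up to an index $K_1>K_0$. All limits and $O$-terms below refer to $K_1\to\infty$, and all inequalities are asserted for large $K_1$. Note that $\alpha_{K_1}$ and $\beta_{K_1}$ both equal $\varepsilon K_1+O(1)$.

*Step 2: motion along an edge.* Put

$$\lambda:=\beta_{K_1}/Z,\qquad\mu:=\frac{\lambda^2}{1+\lambda^2},\qquad b:=(0,-1,0,\lambda),\qquad K_2:=K_1+\lceil\lambda^2\rceil,$$

and let $a_{K_1+s}:=c_0+\varepsilon(1-\mu^s)b$ for $1\leq s\leq K_2-K_1$. The corresponding increments of $p_k$ are

$$\big(-\varepsilon,\,-\varepsilon\mu^s,\,0,\,-\varepsilon\lambda\mu^{s-1}(1-\mu)\big).$$

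They are orthogonal to $b$, and so is $p_{K_1}$. Hence

$$\langle p_k,b\rangle=0\qquad(K_1\leq k\leq K_2).\tag{9}$$

Write $c_1:=a_{K_2}$, $\alpha:=\alpha_{K_2}$, $\theta:=\beta_{K_2}/\alpha$, and $\nu:=\mu^{K_2-K_1}$. Then $\alpha=\varepsilon\lambda^2+O(\lambda)$ and $\beta_{K_2}=\varepsilon\lambda^2(1-\nu)+O(\lambda)$. So $\nu\to\exp(-1)$ and $\theta\to1-\exp(-1)$.

Put $w:=\frac\varepsilon{10}(-\theta,1,0,0)$. The function $k\mapsto\theta\alpha_k-\beta_k$ is convex on $[K_1,K_2]$, negative at $K_1$, and zero at $K_2$. Thus

$$\langle p_k,w\rangle\leq0\quad(K_1\leq k\leq K_2),\qquad\langle p_{K_2},w\rangle=0.\tag{10}$$

Also

$$\langle c_1+w,w\rangle=\varepsilon^2\Big(\frac{\nu-\theta}{10}+\frac{1+\theta^2}{100}\Big)\leq-\frac{\varepsilon^2}{100},\tag{11}$$

because the bracket tends to $-0.0124\ldots$.

*Step 3: growth.* For $1\leq t\leq n$, let

$$a_{K_2+t}:=c_1+w+(\eta_t/\alpha,\,0,\,h_t,\,0).$$

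If $g_1,g_2$ are the first two coordinates of $c_1+w$, then $g_1\geq0.9\varepsilon$, $g_2>0$, and

$$p_{K_2+t}=p_{K_2}+\big(-tg_1+O(1/\alpha),\,-tg_2,\,r_t,\,0\big).\tag{12}$$

The $Y$-components of $a_k$ and $p_k$ for $k\leq K_2$ are supported in $I$, so they are orthogonal to all $h_t$ and $r_t$. The last term satisfies $\|a-Ta\|\geq M$, and the positivity and support conditions hold. It remains to check (8), which we already know for $k,l\leq K_1$.

*Case 1: $K_1\leq k\leq K_2$ and $l\geq K_1$.* For $l\leq K_2$, the left side of (8) is zero by (9). For $l=K_2+t$, it equals $\langle p_k,w\rangle-\alpha_k\eta_t/\alpha$, which is nonpositive by (10).

*Case 2: $k<K_1$ and $l>K_1$.* The terms of Step 2 lie between $c_0$ and $c_1$, so we may assume $l\geq K_2$. Then the first two coordinates of $a_l$ are bounded, its $Y$-component is orthogonal to that of $p_k$, and its last coordinate tends to $+\infty$. This gives (8) for the finitely many $k\leq K_0$. For $K_0<k<K_1$, we have $a_k=c_0$, and $p_k$ is a convex combination of $p_{K_0}$ and $p_{K_1}$. So (8) follows from its instances at $K_0$ and $K_1$.

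*Case 3: $k=K_2+t$ and $l\geq K_1$.* If $l=K_2+s$ with $s\geq1$, then either $a_l=a_k$ or, by (12) and Lemma 5.2(i),

$$\langle p_k,a_l-a_k\rangle=\langle r_t,h_s-h_t\rangle-(\eta_s-\eta_t)+O(1/\alpha)<0 .$$

For $l=K_2$, we use (10)–(12) and Lemma 5.2(ii) to get

$$\langle p_k,c_1-a_k\rangle=t\langle c_1+w,w\rangle+\eta_t-\langle r_t,h_t\rangle+O(1/\alpha)<0 .$$

For $K_1\leq l<K_2$, the vector $a_l-c_1$ is a negative multiple of $b$, and $\langle p_k,b\rangle=tg_2>0$. So (8) follows from the instance $l=K_2$.

*Case 4: $k>K_1$ and $l<K_1$.* Here $a_l\in\Pi$, and the vertex $c_0=a_{K_1}$ is covered by Cases 1 and 3. It therefore suffices to show that $\langle p_k,a_l-c_0\rangle\leq0$ for $l\leq K$. This is true at $k=K_1$. Each later increment of $p_k$ has first coordinate at most $-0.9\varepsilon$, negative second coordinate, $Y$-component vanishing on $I$, and last coordinate in $[-\varepsilon/\lambda,0]$. Its inner product with $a_l-c_0$ is thus at most $-0.9\varepsilon^2+\varepsilon Z/\lambda<0$. ∎

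**THEOREM 5.4.** *Let $N\geq3$. Every infinite-dimensional real Hilbert space contains a nonempty closed convex set $C_1$ and closed subspaces $C_2,\dots,C_N$ such that the Dykstra sequence with starting point $0$ satisfies*

$$\sup_n\|x_n-x_{n-1}\|=+\infty .$$

*Proof.* Begin with the good sequence whose only term is $(1,1,0,1)$, and apply Lemma 5.3 with $M=1,2,\dots$. This produces an infinite admissible sequence. Let $C_1$ be its closed convex hull. Then $x_{3k-2}-x_{3k}=a_k-Ta_k$ is unbounded, and hence so are the steps.

The space used above is separable, so it embeds isometrically as a closed subspace of any infinite-dimensional Hilbert space. The embedding does not change the iterates. For $N>3$, let $C_4,\dots,C_N$ be the whole space, which only repeats iterates. ∎

*Remarks* 5.5.

- By Theorem 3.6, the sets of Theorem 5.4 have no cycle. The iterates tend to infinity, and the steps converge in mean square but not even weakly.
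- Theorems 4.2 and 5.4, together with [3, Theorem 3.8], determine when the steps converge to the gap vectors for every choice of $N$ sets and starting point in $X$. This happens if and only if $N=2$ or $X$ is finite-dimensional.
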